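# Bellman Updates at Nominal Cost for Wasserstein Distributionally Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein distributionally robust MDP is specified by $N$ sampled transition kernels. Existing methods process all of them in every Bellman update, which makes the update about $N$ times as expensive as a nominal one. We show that this factor can be removed for every finite Wasserstein order $q>1$, at the price of a relative error $\varepsilon$ in the ambiguity radius. For $q\ge2$, the samples can be replaced by a sketch of $\tilde{\mathcal O}(S/\varepsilon^2)$ bits per state-action pair. From this sketch, an update takes $\tilde{\mathcal O}(SA+A/\varepsilon^2)$ time, where $S$ and $A$ are the numbers of states and actions. Neither bound depends on $N$, and one sketch serves all rewards and discount factors. The sketch size is optimal up to logarithmic factors. For $1<q<2$, the upper bounds hold with exponent $q/(q-1)$ in place of $2$. For $q=\infty$, no such result is possible: every sketch needs $\Omega(NS)$ bits per pair, and under the Strong Exponential Time Hypothesis updates need time nearly linear in $N$.

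## 1 Introduction

The transition kernel of a Markov decision process (MDP) is usually estimated from data, and estimation errors accumulate over the planning horizon. Robust MDPs guard against these errors by planning for the worst kernel in an ambiguity set (Iyengar, 2005; Nilim and El Ghaoui, 2005). Distributionally robust MDPs use a set of distributions over kernels instead (Xu and Mannor, 2010). In the Wasserstein model, this set is a ball of radius $\theta$ around the empirical distribution of $N$ sampled kernels (Yang, 2017).

The richer model is more expensive to solve. A nominal Bellman update at one state takes $\mathcal O(SA)$ time. Following Grand-Clément and Kroer (2021), Yu et al. (2023) reduced the Wasserstein update to $\tilde{\mathcal O}(NSA)$ time for $q\in\{1,2,\infty\}$. That is the time needed to read the samples, so it cannot be improved for an isolated update. Planning, however, performs many updates on the same samples. The remaining question is whether each of them has to pay for the whole data set.

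Ordinary subsampling does not settle this question. It perturbs the mean kernel, and the resulting error is amplified by the horizon. Moreover, at small radii a few rare kernels can account for all of the adversary's power. We therefore ask for a guarantee that does not deteriorate with the horizon. The computed policy must achieve, at radius $\theta$, the value that the best policy achieves at radius $(1+\varepsilon)\theta$.

Under this guarantee, the dependence on $N$ disappears precisely when $q$ is finite. The table shows our bounds, with $\kappa=\max\{2,q/(q-1)\}$.

| Order | Update time after preprocessing | Bits per state-action pair |
|---|---|---|
| $1<q<2$ | $\tilde{\mathcal O}(SA+A\varepsilon^{-\kappa})$ | $\tilde{\mathcal O}(S\varepsilon^{-\kappa})$ and $\Omega(S\varepsilon^{-2})$ |
| $2\le q<\infty$ | $\tilde{\mathcal O}(SA+A\varepsilon^{-2})$ | $\tilde\Theta(S\varepsilon^{-2})$ |
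| $q=\infty$, small constant $\varepsilon$ | nearly linear in $N$, under SETH | $\Omega(NS)$ |

For example, take $q=2$ and any $\varepsilon\ge S^{-1/2}$. The cost of planning then falls from $\tilde{\mathcal O}(NS^2A/(1-\lambda))$ to $\tilde{\mathcal O}(NS^2A+S^2A/(1-\lambda))$, where $\lambda$ is the discount factor. This is the cost of reading the data plus that of nominal value iteration.

The proof rests on a structural property of the simplex. In each kernel, the adversary moves mass from states above a threshold to states below it. We partition the entries of the data into polylogarithmically many classes, independently of the value function. For every value function, these classes confine the thresholds to short windows. The update then splits into a separable part, which we tabulate, and a remainder, which we estimate from a few entries of a few kernels.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 reduces the update to a subproblem, and Section 5 constructs the sketch for it. Section 6 gives the lower bounds. All proofs are in Appendix A.

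**Notations** We write $\Delta_S$ for the probability simplex, $\boldsymbol e$ for the all-ones vector, $u_+=\max\{u,0\}$ and $q'=q/(q-1)$. For a random variable, $\|X\|_t=(\mathbb E|X|^t)^{1/t}$. The symbols $\lesssim$, $\gtrsim$, $\mathcal O$ and $\Omega$ hide constants that depend only on $q$. The symbol $\tilde{\mathcal O}$ also hides polylogarithmic factors in $S$, $A$ and the reciprocals of the accuracy, radius and failure parameters. In running times it further hides such factors in the reward bound and $1/(1-\lambda)$. It never hides $N$. Arithmetic operations, powers and random draws have unit cost.

## 2 Related Work

The closest work is that of Yu et al. (2023). We use their decomposition of the update over actions and kernels, and our subproblem is a rescaled average of their subproblem (9). Fast updates for $s$-rectangular sets around a single kernel are developed by Ho et al. (2018, 2026). Asadi et al. (2026) and Zhong and Ye (2026) give strongly polynomial algorithms for polyhedral robust MDPs at a fixed discount factor. For nominal MDPs, Sidford et al. (2018) separate the cost of reading the model from the cost of iterating, with a higher power of $1/(1-\lambda)$. We borrow their monotone form of value iteration.

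Data compression has been studied in single-stage Wasserstein optimization. Huang et al. (2022) construct weighted subsets that preserve the worst-case risk up to a relative error. In an MDP, an error of this kind accumulates over the horizon. Wang et al. (2022) and Wang and Stellato (2025) cluster the samples, which loses nothing for affine objectives when the support constraints are inactive. The difficulty in our setting comes entirely from active support constraints.

We use several known techniques. Multilevel Monte Carlo (Giles, 2008) was applied to robust reinforcement learning by Liu et al. (2022). Storing many independent estimators and querying a few random ones follows Cherapanamjeri and Nelson (2020). Our lower bound for finite $q$ follows the approach used for cut sketches (Andoni et al., 2016; Carlson et al., 2019), and our time lower bound is a reduction from Rubinstein (2018). The main new ingredients are Propositions 5.2 and 5.3.

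## 3 Preliminaries

The states are $\mathcal S=[S]$, the actions are $\mathcal A=[A]$, and the discount factor is $\lambda\in(0,1)$. The rewards $\boldsymbol r_{sa}\in\mathbb R^S$ may depend on the next state. The data are kernels $\hat{\boldsymbol p}^i_s=(\hat{\boldsymbol p}^i_{sa})_a\in(\Delta_S)^A$ for $i\in[N]$. The $q$-Wasserstein ball with ground norm $L_q$ gives the set of expected kernels

$$\mathbb B_s(\theta)=\Big\{\frac1N\sum_{i}\boldsymbol p^i_s\ :\ \boldsymbol p_s^i\in(\Delta_S)^A,\ \ \frac1N\sum_i\|\boldsymbol p^i_s-\hat{\boldsymbol p}^i_s\|_q^q\le\theta^q\Big\}.$$

For $q=\infty$, the last constraint is $\max_i\|\boldsymbol p^i_s-\hat{\boldsymbol p}^i_s\|_\infty\le\theta$. With $\boldsymbol b_{sa}=\boldsymbol r_{sa}+\lambda\boldsymbol v$, define

$$[\mathfrak T^{\pi}_\theta\boldsymbol v]_s=\min_{\boldsymbol p_s\in\mathbb B_s(\theta)}\sum_a\pi_{sa}\boldsymbol p_{sa}^\top\boldsymbol b_{sa},\qquad[\mathfrak T_\theta\boldsymbol v]_s=\max_{\boldsymbol\pi_s\in\Delta_A}[\mathfrak T^\pi_\theta\boldsymbol v]_s.$$

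These are the operators studied by Yu et al. (2023), and they describe a kernel that is redrawn in each period. They are monotone $\lambda$-contractions, with fixed points $\boldsymbol v_\theta^\pi$ and $\boldsymbol v^\star_\theta$.

For $\varepsilon\in(0,1]$ and $\delta>0$, an **$(\varepsilon,\delta)$-update** at state $s$ is a pair $(\boldsymbol\pi_s,\gamma)$ such that

$$[\mathfrak T_{(1+\varepsilon)\theta}\boldsymbol v]_s-\delta\ \le\ \gamma\ \le\ [\mathfrak T^\pi_\theta\boldsymbol v]_s. \tag{1}$$

The numerical tolerance $\delta$ will enter running times only logarithmically, and it will not affect the sketch. We fix $\theta_0\in(0,1]$ and allow all radii $\theta\ge\theta_0$.

## 4 The Decomposition Algorithm with an Inexact Subproblem

Throughout Sections 4 and 5, $1<q<\infty$. Fix $(s,a)$, and let $\mathbb E$ average over the $N$ kernels $\boldsymbol x=\hat{\boldsymbol p}^i_{sa}$. The subproblem is

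$$h_{\boldsymbol x}(\boldsymbol b)=\min_{\boldsymbol p\in\Delta_S}\ \boldsymbol b^\top\boldsymbol p+\tfrac1q\|\boldsymbol p-\boldsymbol x\|_q^q,\qquad h(\boldsymbol b)=\mathbb E\,h_{\boldsymbol x}(\boldsymbol b). \tag{2}$$

Let $K_{\boldsymbol x}(\boldsymbol b)=\|\boldsymbol p-\boldsymbol x\|_q^q$ at the unique minimizer. Then $K(\boldsymbol b)=\mathbb EK_{\boldsymbol x}(\boldsymbol b)$ is the transport budget that the adversary spends. We omit $q=1$ because $h_{\boldsymbol x}$ is then linear in $\boldsymbol x$.

**Proposition 4.1.** *For all $\boldsymbol b\in\mathbb R^S$,*

$$h(t\boldsymbol b)\le t\,h(\boldsymbol b)-(t-1)K(\boldsymbol b)/q\qquad(t>0), \tag{3}$$

$$K(\boldsymbol b)\le K(t\boldsymbol b)\le t^{q'}K(\boldsymbol b)\qquad(t\ge1), \tag{4}$$

$$K(\boldsymbol b)\le q\,\big(2h(\boldsymbol b)-h(2\boldsymbol b)\big)\le2^{q'}K(\boldsymbol b). \tag{5}$$

Write $h_{sa}$ for the function $h$ of the pair $(s,a)$. For a candidate value $\gamma$, let $\varphi_a(\beta)=h_{sa}(\beta\boldsymbol b_{sa})-\gamma\beta$. This function is concave, and $\varphi_a(0)=0$.

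**Proposition 4.2.** *Let $\theta,\delta>0$.*

*(a) If $\boldsymbol\beta\ge\boldsymbol0$ and $\sum_a\varphi_a(\beta_a)\ge\theta^q/q$, then $\boldsymbol\pi_s=\boldsymbol\beta/\boldsymbol e^\top\boldsymbol\beta$ satisfies $[\mathfrak T_\theta^\pi\boldsymbol v]_s\ge\gamma$.*

*(b) If $[\mathfrak T_\theta\boldsymbol v]_s\ge\gamma+\delta$, then such a $\boldsymbol\beta$ exists in $[0,\theta^q/(q\delta)]^A$.*

An **$(\eta,\zeta)$-oracle** returns, for any $\boldsymbol b$, a number $\tilde h(\boldsymbol b)$ with

$$|\tilde h(\boldsymbol b)-h(\boldsymbol b)|\le\eta K(\boldsymbol b)+\zeta. \tag{6}$$

The error in (6) is measured against the transport budget, which is why it can be charged to the radius. Algorithm 1 writes $\tilde\varphi_a$ for the corresponding estimate of $\varphi_a$.

**Algorithm 1:** Bellman update from an $(\eta,\zeta)$-oracle

> **Initialization:** Set $B=\max_a\|\boldsymbol b_{sa}\|_\infty$, $[\underline\gamma,\bar\gamma]=[-B,B]$, $t=1+q2^{q'}\eta$ and $\bar\beta=2(1+\varepsilon)^q\theta^q/(q\delta)$. Choose any $\boldsymbol\pi_s$.
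>
> **While** $\bar\gamma-\underline\gamma>\delta/2$:
>
> 1. Set $\gamma=(\underline\gamma+\bar\gamma)/2$, and set $(\beta_a,\ell_a)=(0,0)$ for all $a$.
> 2. For each $a$, and each $i\ge0$ with $2^{-i}\bar\beta\ge\zeta/(2B)$:
>    - Maximize $\tilde\varphi_a$ by ternary search on $[2^{-i-1}\bar\beta,2^{-i}\bar\beta]$, until the ratio of the endpoints is at most $1+\eta$.
>    - At the left endpoint $\beta$, compute $\ell=(\tilde\varphi_a(\beta)-\zeta)/t$. If $\ell>\ell_a$, set $(\beta_a,\ell_a)=(\beta/t,\ell)$.
> 3. If $\sum_a\ell_a\ge\theta^q/q$, set $\underline\gamma=\gamma$ and $\boldsymbol\pi_s=\boldsymbol\beta/\boldsymbol e^\top\boldsymbol\beta$. Otherwise set $\bar\gamma=\gamma$.
>
> **Result:** $(\boldsymbol\pi_s,\underline\gamma)$.

**Theorem 4.3.** *Let $\eta=c_q\varepsilon/\log(2/\varepsilon)$ and $\zeta=\eta\theta_0^q/A$, for a sufficiently small constant $c_q>0$. Then Algorithm 1 returns an $(\varepsilon,\delta)$-update using $\tilde{\mathcal O}(A)$ oracle calls.*

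## 5 Efficient Sketches for the Subproblem

### 5.1 Supply and demand

Since $h(\boldsymbol b+t\boldsymbol e)=h(\boldsymbol b)+t$, we may assume $\min_jb_j=0$. Let $\sigma(u)=u_+^{1/(q-1)}$. For $\tau\ge0$, define

$$D(\tau)=\sum_j\sigma(\tau-b_j),\qquad\Phi(\tau)=\int_0^\tau D,\qquad M_{\boldsymbol x}(\tau)=\sum_j\min\{x_j,\sigma(b_j-\tau)\}.$$

The *demand* $D$ is strictly increasing and is the same for all kernels. The *supply* $M_{\boldsymbol x}$ is nonincreasing. The two meet at a unique threshold $\tau_{\boldsymbol x}\in[0,1]$.

**Proposition 5.1.** *Let $y_j=\min\{x_j,\sigma(b_j-\tau_{\boldsymbol x})\}$. Then*

$$h_{\boldsymbol x}(\boldsymbol b)=\boldsymbol b^\top\boldsymbol x-\int_0^\infty\min\{D,M_{\boldsymbol x}\},\qquad K_{\boldsymbol x}(\boldsymbol b)=\sum_jy_j^q+q'\Phi(\tau_{\boldsymbol x}). \tag{7}$$

*Neither quantity changes if each $b_j$ is replaced by $\min\{b_j,2\}$. Moreover,*

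$$\Phi(\tau')\le\big(D(\tau')/D(\tau)\big)^q\,\Phi(\tau)\qquad(0<\tau\le\tau'). \tag{8}$$

### 5.2 Classes and threshold windows

Assume for now that $N$ and the reciprocals of the nonzero entries are polynomially bounded. The proof of Theorem 5.4 removes this assumption.

View the data as an $N\times S$ matrix whose rows are the kernels. Give each nonzero entry four labels in the following order, rounding each label up to an integer power of two:

1. $c$ is the value of the entry.
2. $w$ is the number of entries in its row with the same $c$.
3. $d$ is the number of entries in its column with the same $(c,w)$.
4. $k$ is the number of entries in its row with the same $(c,w,d)$.

A *class* is a tuple $C=(c,w,d,k)$ that occurs. There are $\Lambda=\tilde{\mathcal O}(1)$ classes, and they do not depend on $\boldsymbol b$.

Let $U_C(\boldsymbol x)$ be the set of columns in which $\boldsymbol x$ has an entry of class $C$. If this set is nonempty, we say that $\boldsymbol x$ *contains* $C$, and then $k/2<|U_C(\boldsymbol x)|\le k$. Let $P_C$ be the fraction of kernels that contain $C$. Let $V_C$ be the set of columns that have an entry labelled $(c,w,d)$. Note that $k\le w$ and $k\le2|V_C|$.

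Now fix $\boldsymbol b$ and abbreviate $K=K(\boldsymbol b)$. For a class $C$, let $\bar b$ be the $\lceil w/4\rceil$-th smallest entry of $\boldsymbol b$. Choose a reference threshold $\tau_C\in[0,\bar b]$ with

$$\tfrac w{16}\min\{c,\sigma(\bar b-\tau_C)\}\ \le\ D(\tau_C)\ \le\ \tfrac w8\min\{c,\sigma(\bar b-\tau_C)\}. \tag{9}$$

Such a point exists by continuity. With $Y_j=\min\{c,\sigma(b_j-\tau_C)\}$, define

$$\mu_C(\boldsymbol x)=|U_C(\boldsymbol x)|^{1/q'}\Big(\sum_{j\in U_C(\boldsymbol x)}Y_j^q\Big)^{1/q},\qquad\bar\mu_C=\min\Big\{kc,\ k^{1/q'}\Big(\sum_{j\in V_C}Y_j^q\Big)^{1/q}\Big\}.$$

Let $M_{\boldsymbol x,C}$ be the part of $M_{\boldsymbol x}$ contributed by $U_C(\boldsymbol x)$. Hölder's inequality gives

$$M_{\boldsymbol x,C}(\tau)\le\mu_C(\boldsymbol x)\le\bar\mu_C\qquad(\tau\ge\tau_C). \tag{10}$$

Finally, let $u_C$ be the least $\tau\ge\tau_C$ with $D(\tau)\ge\Lambda\bar\mu_C$. The next result bounds the length of the window $[\tau_C,u_C]$, weighted by the typical supply of the class, in terms of the transport budget.

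**Proposition 5.2.** *Let $\bar K>0$ satisfy $\bar K\ge K/P_C$, and put $m_C=\min\{kc,k^{1/q'}\bar K^{1/q}\}$. For every kernel $\boldsymbol x$ that contains $C$:*

*(a) $\tau_C\le\tau_{\boldsymbol x}$ and $\Phi(\tau_C)\le\bar K$;*

*(b) $\mu_C(\boldsymbol x)\lesssim m_C\,\big(1+(K_{\boldsymbol x}/\bar K)^{1/q}\big)$;*

*(c) $m_C\,(u_C-\tau_C)\lesssim\Lambda^q\bar K$.*

### 5.3 The sketch

For a kernel $\boldsymbol x$, let $\tau^+$ be the largest $\tau_C$ among the classes it contains. For functions $F=(F_C)$ indexed by those classes, put

$$R[F]=\Phi(\tau^+)-\sum_C\int_{\tau_C}^{\tau^+}F_C-\int_{\tau^+}^\infty\Big(\sum_CF_C-D\Big)_+.$$

Write $R(\boldsymbol x)=R[(M_{\boldsymbol x,C})_C]$. Since $\tau^+\le\tau_{\boldsymbol x}$, formula (7) becomes

$$h(\boldsymbol b)=\boldsymbol b^\top\mathbb E\boldsymbol x-\sum_C\mathbb E\int_{\tau_C}^\infty M_{\boldsymbol x,C}-\mathbb ER(\boldsymbol x). \tag{11}$$

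Given the reference thresholds, the first two terms are separable over next states. Only the last term involves the joint distribution of the entries.

A *snippet of width $n$* of $\boldsymbol x$ records, for each class $C$ in $\boldsymbol x$, the size $|U_C(\boldsymbol x)|$ and $n$ pairs $(j_l,x_{j_l})$. The columns $j_l$ are drawn independently and uniformly from $U_C(\boldsymbol x)$. Thus a snippet can be drawn before $\boldsymbol b$ is known. Once $\boldsymbol b$ is given, define

$$\hat M_C(\tau)=\min\Big\{\bar\mu_C,\ \frac{|U_C(\boldsymbol x)|}n\sum_{l=1}^n\min\{x_{j_l},\sigma(b_{j_l}-\tau)\}\Big\},\qquad R_n=R[(\hat M_C)_C].$$

Assign each kernel to a class that minimizes $P_C$ among those it contains. This partitions the kernels into at most $\Lambda$ *strata*. Let $\bar q=\min\{2,q\}$, so that $1/\bar q+1/\kappa=1$.

**Proposition 5.3.** *Let $\boldsymbol x$ be uniform on a stratum that holds a fraction $\rho$ of the kernels. For every $\boldsymbol b$ and $n\ge1$,*

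$$\rho\,\|R(\boldsymbol x)\|_{\bar q}\lesssim\Lambda^{q+3}K,\qquad\rho\,\|R_n-R(\boldsymbol x)\|_{\bar q}\lesssim\Lambda^{q+3}n^{-1/\kappa}K.$$

We can therefore combine many narrow snippets with a few wide ones, which gives the oracle.

**Theorem 5.4.** *Let $\eta,\zeta,\xi\in(0,1/2)$. In time $\tilde{\mathcal O}(NS+S\eta^{-\kappa})$ one can build a sketch of $\tilde{\mathcal O}(S\eta^{-\kappa})$ bits that, with probability at least $1-\xi$, has the following properties for all $\boldsymbol b\in\mathbb R^S$ simultaneously.*

*(a) A randomized procedure computes $\tilde h(\boldsymbol b)$ in time $\tilde{\mathcal O}(S+\eta^{-\kappa})$, and satisfies (6) with probability at least $1-\xi$ over its own fresh randomness.*

*(b) A deterministic procedure computes a value satisfying (6) from the sketch.*

Theorems 4.3 and 5.4 together give the main result.

**Theorem 5.5.** *Let $1<q<\infty$. In time $\tilde{\mathcal O}(NS^2A+S^2A\varepsilon^{-\kappa})$, the data can be replaced by a sketch of $\tilde{\mathcal O}(S\varepsilon^{-\kappa})$ bits per state-action pair. With probability at least $1-\xi$, the sketch supports all rewards, discount factors, value vectors, radii $\theta\ge\theta_0$ and tolerances $\delta>0$, even if they are chosen adaptively. Each query returns an $(\varepsilon,\delta)$-update with probability at least $1-\xi$, in time*

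$$\tilde{\mathcal O}(SA+A\varepsilon^{-\kappa}).$$

**Corollary 5.5.1.** *With probability at least $1-\xi$, one can compute a stationary policy $\boldsymbol\pi$ and a vector $\boldsymbol v$ such that $\boldsymbol v^\star_{(1+\varepsilon)\theta}-\delta\boldsymbol e\le\boldsymbol v\le\boldsymbol v^\pi_\theta$, in total time*

$$\tilde{\mathcal O}\Big(NS^2A+\frac{S^2A+SA\varepsilon^{-\kappa}}{1-\lambda}\Big).$$

## 6 Lower Bounds

An *$\varepsilon$-summary* of the data is a bit string from which a fixed decoder can answer every query. The decoder has unlimited computing time and must return a number $\gamma$ with

$$[\mathfrak T_{(1+\varepsilon)\theta}\boldsymbol v]_s-\delta\le\gamma\le[\mathfrak T_\theta\boldsymbol v]_s.$$

By Theorem 5.4(b), our sketch is such a summary. The first lower bound shows that its size is optimal, up to logarithmic factors, for every finite $q\ge2$.

**Theorem 6.1.** *For each $1<q<\infty$, there are constants $\varepsilon_0,\theta_0>0$ such that the following holds. If $\varepsilon\le\varepsilon_0$ and $S\ge\varepsilon^{-2}$, then $\varepsilon$-summaries need $\Omega(S^2A\varepsilon^{-2})$ bits in the worst case, already for $N=\Theta(S\varepsilon^{-2})$.*

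For $q=\infty$, the linear dependence on $N$ in the bound of Yu et al. (2023) cannot be removed.

**Theorem 6.2.** *Let $q=\infty$ and $\theta_0=1/S$.*

*(a) There is a constant $c_0>0$ such that, for $S\ge3$ and $N\le2^{c_0S}$, $\frac1{10}$-summaries need $\Omega(NS^2A)$ bits in the worst case.*

*(b) Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. For all $c\ge1$ and $\alpha\in(0,1)$, there is an $\varepsilon>0$ such that no data structure with preprocessing time $\mathcal O((NS)^c)$ computes $(\varepsilon,\varepsilon/(2N))$-updates in time $\mathcal O(N^{1-\alpha}S^c)$. This holds even for the updates at a single state with $A=1$.*

## 7 Conclusion

For finite Wasserstein orders, a small relative change in the radius makes distributionally robust Bellman updates as cheap as nominal ones, up to logarithmic factors, however many kernels were sampled. For $q=\infty$, the samples cannot be compressed. The optimal exponent of $1/\varepsilon$ remains open for $1<q<2$. Our results are asymptotic: we have not optimized the logarithmic factors, and we do not claim a practical speedup for small $N$.

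## A Appendix: Proofs

### A.1 Proofs of results in Section 4

**Proof of Proposition 4.1.** Inserting the minimizer for $\boldsymbol b$ into the problem for $t\boldsymbol b$ gives (3).

For (4), let $\boldsymbol x+\boldsymbol z_1$ and $\boldsymbol x+\boldsymbol z_2$ be the minimizers for $\boldsymbol b$ and $t\boldsymbol b$. Let $\psi$ be the gradient of $\|\cdot\|_q^q/q$. Optimality gives

$$(\boldsymbol b+\psi(\boldsymbol z_1))^\top(\boldsymbol z_2-\boldsymbol z_1)\ge0,\qquad(t\boldsymbol b+\psi(\boldsymbol z_2))^\top(\boldsymbol z_1-\boldsymbol z_2)\ge0.$$

Add $t$ times the first inequality to the second and apply Hölder's inequality. With $n_i=\|\boldsymbol z_i\|_q$, this gives

$$(n_2-n_1)(tn_1^{q-1}-n_2^{q-1})\ge0.$$

Hence $n_1\le n_2\le t^{1/(q-1)}n_1$, and (4) follows by averaging $q$-th powers.

The first inequality in (5) is (3) with $t=2$. For the second, apply (3) to $2\boldsymbol b$ with $t=1/2$ and then use (4). □

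**Proof of Proposition 4.2.** Fix $\boldsymbol\pi_s$. Dualize the budget constraint, divided by $q$, with multiplier $\alpha\ge0$. The dual function is $f(\alpha)-\alpha\theta^q/q$, where $f$ is nondecreasing and

$$f(\alpha)=\alpha\sum_ah_{sa}(\pi_{sa}\boldsymbol b_{sa}/\alpha)\qquad(\alpha>0).$$

With $\boldsymbol\beta=\boldsymbol\pi_s/\alpha$, the dual value is at least $\gamma$ if and only if $\sum_a\varphi_a(\beta_a)\ge\theta^q/q$. Weak duality gives (a).

For (b), take an optimal $\boldsymbol\pi_s$. Since $\theta>0$, Slater's condition gives strong duality and an optimal multiplier. Raising that multiplier to at least $q\delta/\theta^q$ lowers the dual value by at most $\delta$. □

**Proof of Theorem 4.3.** We may assume $\theta\le2A$, since $\mathbb B_s(2A)=(\Delta_S)^A$. The bound on the number of calls is then immediate. Choose $c_q$ so that $t\le2$. Fix $\gamma$ and $a$, and drop the index $a$ from $\varphi_a$.

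*Each $\ell_a$ is a valid lower bound.* By (3) and (4), applied to $\beta\boldsymbol b_{sa}/t$,

$$t\varphi(\beta/t)\ge\varphi(\beta)+\tfrac{t-1}qK(\beta\boldsymbol b_{sa}/t)\ge\varphi(\beta)+\eta K(\beta\boldsymbol b_{sa})\ge\tilde\varphi(\beta)-\zeta.$$

Thus $\varphi(\beta_a)\ge\ell_a$ throughout.

*Each $\ell_a$ is nearly maximal.* Let $\beta^*$ maximize $\varphi$ on $[0,\bar\beta]$, with value $\varphi^*\ge0$. If $\beta^*\le\zeta/(2B)$, then $\varphi^*\le2B\beta^*\le\zeta$.

Otherwise $\beta^*$ lies in one of the searched intervals. By (3),

$$K(\beta^*\boldsymbol b_{sa}/2)\le q\big(2\varphi(\beta^*/2)-\varphi^*\big)\le q\varphi^*.$$

By (4), the oracle error on that interval is therefore at most $\nu=q4^{q'}\eta\varphi^*+\zeta$.

Suppose a ternary step compares $\beta_1<\beta_2$ and discards the left third. Then $\varphi(\beta_1)-\varphi(\beta_2)\le2\nu$, so concavity gives $\varphi\le\varphi(\beta_1)+2\nu$ on the discarded part. The other case is symmetric. After $T=\mathcal O(\log(1/\eta))$ steps, the maximum on the remaining interval is thus at least $\varphi^*-2T\nu$.

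If this number is nonnegative, concavity and $\varphi(0)=0$ show that the left endpoint has value at least $(\varphi^*-2T\nu)/(1+\eta)$. If it is negative, we use $\ell_a\ge0$. In all cases, for small enough $c_q$,

$$\ell_a\ge(1-\mathcal O(T\eta))\varphi^*-\mathcal O(T\zeta)\ge(1-\varepsilon/4)\varphi^*-\frac{\varepsilon\theta^q}{2qA}.$$

*The outer bisection.* If $[\mathfrak T_{(1+\varepsilon)\theta}\boldsymbol v]_s\ge\gamma+\delta/2$, then Proposition 4.2(b) gives

$$\sum_a\ell_a\ge\big((1-\varepsilon/4)(1+\varepsilon)-\varepsilon/2\big)\theta^q/q\ge\theta^q/q,$$

so $\gamma$ is accepted. The algorithm therefore maintains $[\mathfrak T_{(1+\varepsilon)\theta}\boldsymbol v]_s\le\bar\gamma+\delta/2$. By Proposition 4.2(a), it also maintains $\underline\gamma\le[\mathfrak T^\pi_\theta\boldsymbol v]_s$. At termination these two inequalities give (1). □

### A.2 Proofs of results in Section 5

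**Proof of Proposition 5.1.** Let $z_j=\sigma(\tau_{\boldsymbol x}-b_j)$. The vector $\boldsymbol p=\boldsymbol x-\boldsymbol y+\boldsymbol z$ lies in $\Delta_S$. Each $p_j$ minimizes $(b_j-\tau_{\boldsymbol x})p_j+|p_j-x_j|^q/q$ over $p_j\ge0$, so $\boldsymbol p$ solves (2). Since $\sum_jz_j^q=q'\Phi(\tau_{\boldsymbol x})$, the formula for $K_{\boldsymbol x}$ follows.

For $c\in[0,\infty]$ we have

$$\max_{0\le y\le c}(uy-y^q/q)=\int_0^{u_+}\min\{c,\sigma\}.$$

Applying this to each coordinate gives $\boldsymbol b^\top\boldsymbol x-h_{\boldsymbol x}=\int_0^{\tau_{\boldsymbol x}}D+\int_{\tau_{\boldsymbol x}}^\infty M_{\boldsymbol x}$, which proves (7).

If $b_j\ge2$, then $\sigma(b_j-\tau_{\boldsymbol x})\ge1$ and $p_j=0$. Lowering $b_j$ to $2$ therefore changes neither $\tau_{\boldsymbol x}$, nor $\boldsymbol p$, nor the optimal value.

Finally, $(q'\Phi(\tau))^{1/q'}=\|(\tau\boldsymbol e-\boldsymbol b)_+\|_{q'}$ is convex in $\tau$. Its derivative is a constant multiple of $D/\Phi^{1/q}$. This ratio is therefore nondecreasing, which is (8). □

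**Proof of Proposition 5.2.** The proof has four steps.

*Step 1: two cases for the demand.* At least $w/4$ states have $b_j\le\bar b$, so $D(\tau)\ge\frac w4\sigma(\tau-\bar b)$. Together with (9), this gives the following alternative.

- **Case I:** $\sigma(\bar b-\tau_C)<c$. For all $\tau\ge\tau_C$,
$$D(\tau)\ge\tfrac w{16}\max\{\sigma(\bar b-\tau_C),\sigma(\tau-\bar b)\}\gtrsim w\,\sigma(\tau-\tau_C).$$
- **Case II:** $\sigma(\bar b-\tau_C)\ge c$. Then $D(\tau_C)\ge wc/16$.

*Step 2: a bound for each kernel.* Let $\boldsymbol x$ be any kernel with entries labelled $(c,w)$, whether or not it contains $C$. Let $W$ be the columns of those entries, so that $w/2<|W|\le w$. Fewer than $w/4$ states have $b_j<\bar b$. Hence at least $w/4$ members of $W$ have $b_j\ge\bar b$, and

$$M_{\boldsymbol x}(\tau_C)\ge\tfrac w4\min\{c/2,\sigma(\bar b-\tau_C)\}\ge D(\tau_C).$$

It follows that $g:=\tau_{\boldsymbol x}-\tau_C\ge0$, and so $\Phi(\tau_C)\le K_{\boldsymbol x}$ by (7). Averaging over the kernels that contain $C$ proves (a).

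We next show that

$$\sum_{j\in W}Y_j^q\lesssim K_{\boldsymbol x}. \tag{12}$$

In Case I, we have $Y_j\lesssim y_j+\sigma(g)$ for $j\in W$, because $x_j>c/2$. Also $w\sigma(g)^q=wg^{q'}\lesssim\Phi(\tau_{\boldsymbol x})$, by integrating the bound on $D$. Now (7) gives (12).

In Case II, it suffices to prove $wc^q\lesssim K_{\boldsymbol x}$. If $g\ge c^{q-1}/2$, then $\Phi(\tau_{\boldsymbol x})\ge gD(\tau_C)\gtrsim wc^q$. Otherwise $\bar b-\tau_{\boldsymbol x}\ge c^{q-1}/2$, so at least $w/4$ members of $W$ have $y_j\gtrsim c$. This proves (12).

Part (b) follows from (12) and the bound $\mu_C(\boldsymbol x)\le kc$.

*Step 3: a bound over all of $V_C$.* Each column in $V_C$ has between $d/2$ and $d$ entries labelled $(c,w)$. Summing (12) over the kernels with that label gives $d\sum_{j\in V_C}Y_j^q\lesssim NK$. Counting the entries of class $C$ gives $NP_Ck/2\le d|V_C|$. Therefore

$$\frac1{|V_C|}\sum_{j\in V_C}Y_j^q\le\frac{\bar y^q}2,\qquad\text{where }\bar y=(c_1\bar K/k)^{1/q}, \tag{13}$$

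for a constant $c_1\ge1$ that depends only on $q$.

*Step 4: the length of the window.* Suppose first that $\bar y<c$. By (13), at least half of the states in $V_C$ have $Y_j\le\bar y$, and hence $b_j\le\tau_C+\bar y^{q-1}$. These states contribute to the demand, so

$$D(\tau)\ge\tfrac12|V_C|\,\sigma(\tau-\tau_C-\bar y^{q-1}).$$

On the other hand, $\bar\mu_C\le k^{1/q'}|V_C|^{1/q}\bar y\le2|V_C|\bar y$. Thus $u_C-\tau_C\le\bar y^{q-1}+(4\Lambda\bar y)^{q-1}$. Multiplying by $m_C\le k\bar y$ proves (c).

Now suppose that $\bar y\ge c$, so that $kc^q\lesssim\bar K$. Recall that $m_C,\bar\mu_C\le kc\le wc$. In Case I, Step 1 gives $u_C-\tau_C\lesssim(\Lambda c)^{q-1}$, and (c) follows. In Case II, $D(u_C)\le16\Lambda D(\tau_C)$. By (8) and part (a),

$$m_C(u_C-\tau_C)\le16D(\tau_C)(u_C-\tau_C)\le16\Phi(u_C)\lesssim\Lambda^q\bar K.\qquad\square$$

The next two proofs use the inequality of von Bahr and Esseen (1965). It states that independent centered random variables satisfy $\mathbb E|\sum_iX_i|^t\le2\sum_i\mathbb E|X_i|^t$ for $1\le t\le2$. Hence the mean $\bar X_n$ of $n$ independent copies of $X$ satisfies

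$$\|\bar X_n-\mathbb EX\|_{\bar q}\lesssim n^{-1/\kappa}\|X\|_{\bar q}. \tag{14}$$

**Proof of Proposition 5.3.** Put $\bar K=K/\rho$. If $K=0$, take any $\bar K>0$ and let it tend to zero at the end. Every class contained in a member of the stratum has $P_C\ge\rho$, so Proposition 5.2 applies to all these classes with the same $\bar K$.

Let $\chi=1+(K_{\boldsymbol x}/\bar K)^{1/q}$. The mean of $K_{\boldsymbol x}$ over the stratum is at most $\bar K$, so $\|\chi\|_{\bar q}\le2$. Parts (b) and (c) of Proposition 5.2 give

$$\mu_C(\boldsymbol x)(u_C-\tau_C)\lesssim\Lambda^q\bar K\chi. \tag{15}$$

Until the last paragraph, we condition on $\boldsymbol x$, and $C$ ranges over the classes that it contains.

*Where the error occurs.* Let $Z_C=\max\{M_{\boldsymbol x,C}(\tau_C),\hat M_C(\tau_C)\}$. Then $Z_C\le\bar\mu_C$ and $\|Z_C\|_{\bar q}\le2\mu_C(\boldsymbol x)$. Let $t_C$ be the least $\tau\ge\tau_C$ with $D(\tau)\ge\Lambda Z_C$. We have $t_C\le u_C$ and

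$$\Phi(t_C)\le\Phi(\tau_C)+\Lambda Z_C(u_C-\tau_C).$$

By (15) and Proposition 5.2(a),

$$\|\Phi(t_C)\|_{\bar q}\lesssim\Lambda^{q+1}\bar K\chi. \tag{16}$$

Beyond $\max_Ct_C$, both the true and the sampled total supply are at most $D$. Define

$$T_C=\max\big(\{u_C\}\cup\{t_{C'}:C'\ne C\}\big).$$

Then $T_C\ge\max_{C'}t_{C'}\ge\tau^+$, and the definition of $R$ gives

$$|R_n-R(\boldsymbol x)|\le\sum_C\int_{\tau_C}^{T_C}|\hat M_C-M_{\boldsymbol x,C}|,\qquad|R(\boldsymbol x)|\le\bar K+\sum_C\int_{\tau_C}^{T_C}M_{\boldsymbol x,C}. \tag{17}$$

*The weighted length of the range.* On $[u_C,T_C]$ we have $D\ge\bar\mu_C\ge\mu_C(\boldsymbol x)$. Hence $\mu_C(\boldsymbol x)(T_C-u_C)\le\sum_{C'\ne C}\Phi(t_{C'})$. With (15) and (16), this yields

$$\|\mu_C(\boldsymbol x)(T_C-\tau_C)\|_{\bar q}\lesssim\Lambda^{q+2}\bar K\chi. \tag{18}$$

*The size of the integrand.* For $\tau\ge\tau_C$, a single sampled term $|U_C(\boldsymbol x)|\min\{x_j,\sigma(b_j-\tau)\}$ has mean $M_{\boldsymbol x,C}(\tau)$ and $\bar q$-norm at most $\mu_C(\boldsymbol x)$. By (10), clipping at $\bar\mu_C$ cannot increase the error. Thus (14) gives

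$$\|\hat M_C(\tau)-M_{\boldsymbol x,C}(\tau)\|_{\bar q}\lesssim n^{-1/\kappa}\mu_C(\boldsymbol x).$$

The endpoint $T_C$ is independent of the draws for class $C$. We can therefore condition on $T_C$, apply Minkowski's integral inequality, and then use (18). This bounds the $\bar q$-norm of the first sum in (17) by $\mathcal O(n^{-1/\kappa}\Lambda^{q+3}\bar K\chi)$. Likewise, (10) and (18) give $|R(\boldsymbol x)|\lesssim\Lambda^{q+3}\bar K\chi$.

Taking the $\bar q$-norm over $\boldsymbol x$ and multiplying by $\rho$ completes the proof. □

**Proof of Theorem 5.4.** It suffices to achieve error $\tilde{\mathcal O}(\eta)K+\mathcal O(\zeta)$ and failure probability $\mathcal O(\xi)$, since the parameters can then be rescaled.

*Step 1: discretization.* By Proposition 5.1, every query reduces to one with $\boldsymbol b\in[0,2]^S$ and $\min_jb_j=0$. On this domain $0\le h_{\boldsymbol x}\le2$, and $h_{\boldsymbol x}$ is $1$-Lipschitz in $\|\cdot\|_\infty$. Let $\mathcal G$ be the set of its points whose entries are multiples of $\zeta$. Then $|\mathcal G|\le(3/\zeta)^S$.

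If $N$ exceeds $N'=\mathcal O(\zeta^{-2}\log(|\mathcal G|/\xi))$, replace the data by $N'$ independent uniform draws. By Hoeffding's inequality on $\mathcal G$, this changes $h$ by $\mathcal O(\zeta)$ everywhere, with probability at least $1-\xi$.

Next, round each kernel within $\Delta_S$ to multiples of $1/\lceil S/\zeta\rceil$. This moves it by at most $\zeta$ in $\|\cdot\|_1$, so it changes $h$ by at most $\zeta$. Finally, round each query down to $\mathcal G$.

Let $h'$, $K'$ and $\boldsymbol b'$ denote the resulting objects. Then $|h'(\boldsymbol b')-h(\boldsymbol b)|\lesssim\zeta$, and (5) gives $K'(\boldsymbol b')\lesssim K(\boldsymbol b)+\zeta$. We may therefore work with the new data and with $\boldsymbol b\in\mathcal G$. The assumption of Section 5.2 now holds.

*Step 2: the separable terms.* Store $\mathbb E\boldsymbol x$ and the sets $V_C$. The sum in (11) equals $\sum_C\sum_jf_{Cj}(b_j-\tau_C)$, where

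$$f_{Cj}(u)=\mathbb E\Big[\mathbf 1\{j\in U_C(\boldsymbol x)\}\int_0^{u_+}\min\{x_j,\sigma\}\Big].$$

Let $P_{Cj}$ be the fraction of kernels with $j\in U_C(\boldsymbol x)$. For $u\le(c/2)^{q-1}$, we have $f_{Cj}(u)=P_{Cj}u_+^{q'}/q'$. For $u\ge c^{q-1}$, the function is affine, and we store its coefficients.

Between these two points, $f_{Cj}$ is $cP_{Cj}$-Lipschitz, and we store its values at $\lceil1/\eta\rceil+1$ equally spaced points. If $b_j-\tau_C$ lies in this range, then $Y_j\ge c/2$, so the lookup error is at most $\eta P_{Cj}c^q\lesssim\eta P_{Cj}Y_j^q$. By (12), the total lookup error is $\mathcal O(\Lambda\eta K)$. The tables have $\tilde{\mathcal O}(S/\eta)$ entries and are built by sorting and prefix sums.

*Step 3: one estimator for $\mathbb ER(\boldsymbol x)$.* Fix an integer $J$. For each stratum and each level $l=0,\dots,J$, draw $2^{J-l}$ independent kernels from the stratum. Store a snippet of width $2^l$ for each of them.

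At query time, average $R_{2^l}-R_{2^{l-1}}$ over the snippets at level $l$. Here $R_{2^{l-1}}$ uses the first half of the draws in each class, and $R_{1/2}:=0$. Sum these averages over the levels, and then over the strata with weights $\rho$.

The expectations telescope. By Proposition 5.3, each stratum contributes a bias of $\mathcal O(\Lambda^{q+3}2^{-J/\kappa}K)$. By the same proposition and (14), each weighted level average deviates from its mean, in $\bar q$-norm, by

$$\mathcal O\big(2^{-(J-l)/\kappa}\cdot2^{-l/\kappa}\Lambda^{q+3}K\big).$$

The total error thus has $\bar q$-norm $\mathcal O((J+1)\Lambda^{q+4}2^{-J/\kappa}K)$. For a suitable $2^J=\tilde{\mathcal O}(\eta^{-\kappa})$, Markov's inequality shows that the error is at most $\eta K$ with probability at least $0.9$. The estimator stores $\mathcal O(\Lambda^2(J+1)2^J)=\tilde{\mathcal O}(\eta^{-\kappa})$ entries.

*Step 4: all queries at once.* Store $\mathcal O(\log(|\mathcal G|/\xi))=\tilde{\mathcal O}(S)$ independent estimators. By Hoeffding's inequality and a union bound, with probability at least $1-\xi$, at least $80\%$ of them are accurate at every $\boldsymbol b\in\mathcal G$. On this event, the median of all the estimators is always accurate, which gives (b). The median of $\mathcal O(\log(1/\xi))$ randomly chosen estimators is accurate with probability at least $1-\xi$, as required in (a).

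*Step 5: time and precision.* The coefficients with which computed quantities enter the answer are polynomially bounded. It therefore suffices to compute each quantity to a small enough inverse-polynomial accuracy. In particular, each stored number needs $\tilde{\mathcal O}(1)$ bits.

Given $\boldsymbol b$, sort it and form prefix sums of the powers $b_j^l$ for $l\le\tilde{\mathcal O}(1)$. To evaluate $D(\tau)$ or $\Phi(\tau)$, discard negligible terms and group the others by the dyadic size of $\tau-b_j$. There are $\tilde{\mathcal O}(1)$ groups, each contiguous in the sorted order. On a dyadic interval, the Taylor series of a fixed power about the midpoint converges geometrically. The prefix sums therefore give $D(\tau)$ and $\Phi(\tau)$ in $\tilde{\mathcal O}(1)$ time.

If $\bar b=0$, take $\tau_C=0$. Otherwise $\bar b\ge\zeta$, and we solve $12D(\tau)=w\min\{c,\sigma(\bar b-\tau)\}$ by bisection. Both sides are monotone and Hölder continuous, and their sum is at least $\min\{c,\sigma(\zeta/2)\}$. Inverse-polynomial accuracy therefore gives a point satisfying (9).

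To evaluate $R_n$, use bisection to locate the points where the clipping ends and the point where $\sum_C\hat M_C$ crosses $D$. Between these points, the integrals are given by elementary formulas and by $\Phi$. This takes $\tilde{\mathcal O}(n)$ time. A randomized query therefore takes $\tilde{\mathcal O}(S+\eta^{-\kappa})$ time in total.

Labelling the entries takes $\tilde{\mathcal O}(NS)$ time. After that, each stored draw takes constant time, which gives the stated construction time. □

**Proof of Theorem 5.5.** Apply Theorem 5.4 to each state-action pair, with $\eta$ and $\zeta$ from Theorem 4.3 and failure probability $\xi/(SA)$. These parameters do not depend on $\boldsymbol r$, $\lambda$, $\boldsymbol v$, $\theta$ or $\delta$. In each update, consult enough random estimators per oracle call that all $\tilde{\mathcal O}(A)$ calls succeed with probability at least $1-\xi$. The event in Step 4 above covers every query, so adaptivity has no effect. □

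**Proof of Corollary 5.5.1.** Here we keep the labelled data and draw fresh estimators at each oracle call. We also evaluate $f_{Cj}$ directly, by binary search in sorted entries with prefix sums. Preprocessing then takes $\tilde{\mathcal O}(NS^2A)$ time, and the update time is unchanged.

Let $r_{\max}$ bound the absolute rewards. Start from $\boldsymbol v^0=-r_{\max}\boldsymbol e/(1-\lambda)$ and any policy. In iteration $t$, compute an $(\varepsilon,\delta')$-update $(\boldsymbol\pi_s,\gamma_s)$ of $\boldsymbol v^t$ at every state, where $\delta'=(1-\lambda)\delta/2$. If $\gamma_s>v^t_s$, adopt the new value and policy at $s$. Otherwise keep the old ones.

By induction and monotonicity, $\boldsymbol v^t\le\mathfrak T_\theta^{\pi^t}\boldsymbol v^t$, and hence $\boldsymbol v^t\le\boldsymbol v_\theta^{\pi^t}$. We also have $\boldsymbol v^{t+1}\ge\mathfrak T_{(1+\varepsilon)\theta}\boldsymbol v^t-\delta'\boldsymbol e$. Therefore

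$$\boldsymbol v^t\ge\boldsymbol v^\star_{(1+\varepsilon)\theta}-\Big(\frac{2\lambda^tr_{\max}}{1-\lambda}+\frac\delta2\Big)\boldsymbol e.$$

Thus $\tilde{\mathcal O}(1/(1-\lambda))$ iterations suffice, and a union bound controls the failure probability. □

### A.3 Proofs of results in Section 6

A query can isolate any pair $(s,a)$ by giving the other actions sufficiently low rewards. The update is then the single-action value $\mathfrak T_\theta(\boldsymbol b)$ for an arbitrary vector $\boldsymbol b$. For the space bounds, it is thus enough to construct many pairwise distinguishable data sets for one pair. Choosing among them independently at all pairs multiplies the bit lower bound by $SA$.

We use the Gilbert–Varshamov bound: $\{0,1\}^n$ contains a code of $2^{\Omega(n)}$ words with pairwise Hamming distance at least $n/4$.

**Proof of Theorem 6.1.** Let $d=\lfloor c_2\varepsilon^{-2}\rfloor$ for a small constant $c_2\le1/5$, and choose $\varepsilon_0$ so that $d\ge1$. Let $z=\lfloor(S-1)/(4d)\rfloor\ge1$.

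*The data.* Read a codeword of length $zd^2$ as $z$ binary $d\times d$ matrices. For each such matrix $\boldsymbol X$, form the $d$-regular bipartite graph with biadjacency matrix

$$\begin{pmatrix}\boldsymbol X&\boldsymbol e\boldsymbol e^\top-\boldsymbol X\\ \boldsymbol e\boldsymbol e^\top-\boldsymbol X&\boldsymbol X\end{pmatrix}.$$

Place these graphs on disjoint sets of states, and reserve one further state as a sink. Each edge gives a kernel with mass $1/2$ on each endpoint. There are $N=2zd^2=\Theta(S\varepsilon^{-2})$ kernels. By regularity, their mean $\bar{\boldsymbol x}$ does not depend on the codeword.

*The queries.* Let $I$ be a set of rows and $J$ a set of columns of the upper-left blocks. Set $b_j=0$ at the sink, $b_j=1$ on $I\cup J$, and $b_j=t:=2^q/(1+2^q)$ elsewhere. For $u,v\in[t,1]$, define

$$g(u,v)=\min_\tau\big(|\tau|^{q'}+|u-\tau|^{q'}+|v-\tau|^{q'}\big).$$

The minimizer solves $\sigma(\tau)=\sigma(u-\tau)+\sigma(v-\tau)$. It is at most $2^{q-1}/(1+2^{q-1})<t$, and it is strictly increasing in $v$. Since $\partial_ug=q'\sigma(u-\tau)$, the constant

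$$g_0=g(1,1)-2g(1,t)+g(t,t)$$

is strictly negative.

Let $G$ be the average of $g(b_j,b_l)$ over the edges $(j,l)$. It lies between two positive constants. If $\sigma(\beta)\le1/2$, then for the vector $\beta\boldsymbol b$ no capacity restricts the adversary and only the sink receives mass. Formula (7) gives

$$h(\beta\boldsymbol b)=\beta\boldsymbol b^\top\bar{\boldsymbol x}-\beta^{q'}G/q'.$$

The concave dual function in the proof of Proposition 4.2 is then stationary at $1/\alpha=\beta=(\theta^q/G)^{1/q'}$. For a small enough constant $\theta_0$, this point is in the stated range whenever $\theta\le2\theta_0$. Hence

$$\mathfrak T_\theta(\boldsymbol b)=\boldsymbol b^\top\bar{\boldsymbol x}-\theta G^{1/q'}\qquad(\theta\le2\theta_0).$$

*Distinguishing two codewords.* Suppose two codewords share a summary. Taking $\theta=\theta_0$ and $\delta\to0$ shows that their averages satisfy $|G-G'|\lesssim\varepsilon$ for all $I$ and $J$.

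Let $\boldsymbol Z$ be the block-diagonal matrix with blocks $\boldsymbol X-\boldsymbol X'$. By regularity,

$$G-G'=\frac{g_0}N\sum_{j\in I,\ l\in J}Z_{jl}.$$

The matrix $\boldsymbol Z$ has at least $N/8$ nonzero entries, and row $j$ has $n_j\le d$ of them. For a uniformly random sign vector $\boldsymbol y$, Khintchine's inequality gives

$$\mathbb E\|\boldsymbol Z\boldsymbol y\|_1\gtrsim\sum_j\sqrt{n_j}\ge\frac N{8\sqrt d}.$$

So there are sign vectors $\boldsymbol y',\boldsymbol y$ with $\boldsymbol y'^\top\boldsymbol Z\boldsymbol y\gtrsim N/\sqrt d$. Splitting the rows and columns by sign gives four pairs $(I,J)$. For one of them, $|G-G'|\gtrsim d^{-1/2}\ge\varepsilon/\sqrt{c_2}$. This is a contradiction when $c_2$ is small enough.

All $2^{\Omega(S\varepsilon^{-2})}$ codewords therefore need different summaries. □

**Proof of Theorem 6.2.** Let $m=\lfloor S/3\rfloor$, and use the states $(l,0),(l,1),(l,2)$ for $l\in[m]$. A word $\boldsymbol u\in\{0,1\}^m$ gives the kernel with mass $1/(2m)$ on each $(l,u_l)$ and each $(l,2)$. A query word $\boldsymbol w$ gives the vector $\boldsymbol b$ that is $0$ on $Z=\{(l,1-w_l):l\in[m]\}$ and $1$ elsewhere.

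The kernel of $\boldsymbol u$ puts mass $\operatorname{dist}(\boldsymbol u,\boldsymbol w)/(2m)$ on $Z$. If $\theta\ge1/(2m)$, the adversary may empty any state, and may add up to $m\theta$ to $Z$. Therefore

$$\mathfrak T_\theta(\boldsymbol b)=\frac1N\sum_{i=1}^N\Big(1-\frac{\operatorname{dist}(\boldsymbol u^i,\boldsymbol w)}{2m}-m\theta\Big)_+. \tag{19}$$

*Part (a).* Take a code of $M=2^{\Omega(m)}$ words with distance at least $m/4$. Choose $c_0$ so that $N^2\le M$, and let the data be any $N$ distinct codewords. Query a codeword $\boldsymbol w$ with $\theta=7/(8m)$ and $\delta=1/(80N)$.

If $\boldsymbol w$ is absent from the data, then (19) vanishes, and the answer is at most $0$. If it is present, then $\mathfrak T_{1.1\theta}(\boldsymbol b)\ge3/(80N)$, and the answer is positive. The summary thus determines the data. This requires

$$\log_2\binom MN\ge\frac N2\log_2M=\Omega(NS)$$

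bits per state-action pair.

*Part (b).* We use Theorem 4.1 of Rubinstein (2018). It states that, under SETH, for every $\alpha'>0$ there is an $\varepsilon_1>0$ with the following property. Given two sets of $n$ words in $\{0,1\}^m$, where $m=\mathcal O_{\alpha'}(\log n)$, finding a $(1+\varepsilon_1)$-approximate closest pair between them in Hamming distance needs $\Omega(n^{2-\alpha'})$ time. We take $\alpha'=\alpha/(4c)$.

Suppose the data structure in (b) exists. Let $d^*$ be the distance from $\boldsymbol w$ to the nearest stored word. For each $d=0,\dots,m$, query the radius $\theta=(1-d/(2m))/m$. By (19), the answer is at most $0$ if $d\le d^*$, and it is at least $\varepsilon/(2N)$ if $d\ge d^*+4\varepsilon m$. Hence $m+1$ updates determine $d^*$ up to an additive error $4\varepsilon m$.

Now consider a closest-pair instance. Choose a constant $\varepsilon_2>0$ such that Hamming balls of radius $\varepsilon_2m$ have at most $\sqrt n$ points. Enumerating these balls solves the instance exactly in $n^{3/2+o(1)}$ time if its minimum distance is at most $\varepsilon_2m$. Otherwise, with $\varepsilon=\varepsilon_1\varepsilon_2/4$, an additive error $4\varepsilon m$ is a relative error of at most $\varepsilon_1$.

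Split the first set into groups of $N=\lceil n^{1/(2c)}\rceil$ words and preprocess each group. Query every group with every word of the second set. For the group and word with the smallest estimate, find the nearest pair by direct search. The total time, including repetitions to reduce the error probability, is

$$n^{3/2+o(1)}+n^{2-\alpha/(2c)+o(1)}=o(n^{2-\alpha'}).$$

This contradicts the cited theorem. □
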